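\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4}

\usepackage{amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\ot}{\otimes}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\thmref}[1]{Theorem \ref{thm:#1}}
\newcommand{\lemref}[1]{Lemma \ref{lem:#1}}
\newcommand{\secref}[1]{Section \ref{sec:#1}}

\begin{document}

\title{Counting and Learning in the Gottesman-Chuang Hierarchy:\\ Almost Every Gate is Semi-Clifford}
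\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For every fixed $k\ge3$, we prove that almost every $n$-qubit gate in level $k$ of the Gottesman-Chuang (Clifford) hierarchy is semi-Clifford, that is, diagonal up to Clifford operations on either side. The exceptions form a fraction at most $2^{-\binom{n}{k-1}+O(n^{k-2})}$, and this is sharp for $k\ge4$. This yields an asymptotic formula for the size of every level. We also show that any gate in level $k$ can be learnt with an optimal $O(n^{k-1})$ non-adaptive queries and no access to its conjugate, answering a question of Low. For almost every gate, the same order of queries suffices to find a circuit in polynomial time.
\end{abstract}

\maketitle

\section{Introduction}

The cost of identifying an unknown quantum gate depends on how many candidates there are and on what they look like. For the Pauli and Clifford groups both are well understood. These groups are the first two levels of the Gottesman-Chuang hierarchy $\cC_1\subset\cC_2\subset\cdots$ \cite{GC}, which collects the gates that can be performed by repeated teleportation. The higher levels are not groups, and in general neither their size nor their structure is known.

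Low \cite{Low} showed that one can nevertheless learn any $U\in\cC_k$ with $O(n^{k-1})$ queries to $U$ and $U^\dagger$, by recursively learning $U\sigma U^\dagger$ for $2n$ Pauli operators $\sigma$. His algorithm is also a way of writing $U$ down, so it bounds the size of the hierarchy. It gives $|\cC_k|\le4^n|\cC_{k-1}|^{2n}$ and hence $\log_2|\cC_k|\le(2^{k-1}+o(1))n^k$. We know of no better general bound, and this one is still in use \cite{WZ}. Diagonal gates \cite{CGK} account for only about $n^k/k!$ bits. It is natural to ask how much of Low's description is redundant, and what a typical gate looks like.

The best understood gates are the semi-Clifford ones, which have the form $C_1DC_2$ with $C_1,C_2$ Clifford and $D$ diagonal. They can be teleported with half the usual number of ancillas \cite{ZLC,ZCC}. Zeng, Chen and Chuang \cite{ZCC} conjectured that all of $\cC_3$ is semi-Clifford. They also conjectured that every level is generalised semi-Clifford, which allows $D$ to be multiplied by a permutation. The first conjecture was refuted by Gottesman and Mochon (see \cite{BS}), although its analogue in odd prime dimension is true \cite{Aftab}. The second holds at levels three \cite{BS} and four \cite{MSD,WZ}, but fails from level five onwards \cite{dSL26,WZ}. For a single qubit or qudit of prime dimension, all gates in the hierarchy are semi-Clifford and have been counted \cite{dSL25}.

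We show that the simplest picture is correct for almost all gates, at every level. For fixed $k\ge3$, the fraction of $\cC_k$ that is not semi-Clifford is at most $2^{-\binom n{k-1}+O(n^{k-2})}$, with a matching lower bound for $k\ge4$. In particular we find $|\cC_k|$ to within a factor $1+o(1)$. The proof compresses Low's description until almost nothing but a diagonal gate remains. It uses no classification of the non-diagonal gates.

We also obtain two learning results. Low asked whether access to $U^\dagger$ can be dispensed with. This is known to be possible at no asymptotic cost for Clifford gates \cite{LC}, and diagonal gates are treated in \cite{ABDY}. For general $k$, the algorithms of \cite{Low,GL} use $U^\dagger$, while generic state discrimination \cite{HW} needs $O(n^k)$ queries. We show that $O(n^{k-1})$ non-adaptive queries to $U$ alone always suffice. This algorithm uses a measurement that we do not know how to perform efficiently, so we give a second one that runs in polynomial time and works for almost every gate.

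Several ideas have classical precedents. \lemref{List} is an analogue of the list size bound for Reed-Muller codes of Kaufman, Lovett and Porat \cite{KLP}. \lemref{Exchange} is in the spirit of results on nearly normal subgroups \cite{BL}. Choosing a few elements whose commutators generate as much as possible is a device from Sims's enumeration of $p$-groups \cite{Sims}. Treating far and near exceptions separately is standard in asymptotic enumeration \cite{EKR}.

\secref{Defs} contains the definitions and \secref{Forward} the learning algorithm for arbitrary gates. The main theorem is stated and proved in \secref{Counting}. \secref{Typical} applies it to learning, and \secref{Conclusions} lists some open problems.

\section{The Gottesman-Chuang Hierarchy and Semi-Clifford Operations}
\label{sec:Defs}

We label the Hermitian Pauli operators $\sigma_a$ by $a\in V=\F_2^{2n}$, so that $\sigma_a\sigma_b=(-1)^{[a,b]}\sigma_b\sigma_a$ for the symplectic form $[\cdot,\cdot]$. The Paulis on qubit $i$ are written $\sigma^x_i,\sigma^z_i$. A subspace $S\subseteq V$ is isotropic if $S\subseteq S^\perp$ and Lagrangian if $S=S^\perp$. There are $\prod_{i=1}^n(2^i+1)$ Lagrangians.

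The $\sigma_a$ are orthonormal for $\ip AB=2^{-n}\tr A^\dagger B$, and $\|A\|$ is the associated norm. We put $\Ad_U(A)=UAU^\dagger$. An \emph{algebra} $\cA$ is always a unital $*$-algebra of $2^n\times2^n$ matrices, and $\cA'$ is its commutant. The orthogonal projection $E_\cA$ onto $\cA$ is the average of $\Ad_u$ over the unitaries $u\in\cA'$, so it does not increase the operator norm. For a subspace $S$, the $\sigma_s$ with $s\in S$ span an algebra $\cP_S$, whose commutant is $\cP_{S^\perp}$.

\begin{definition}[The Gottesman-Chuang hierarchy \cite{GC}]
The \emph{children} of a unitary $U$ are the matrices $U_a=U\sigma_aU^\dagger$ for $a\in V$. Level $\cC_1$ consists of the Pauli operators with arbitrary phases. For $k\ge2$, $\cC_k$ consists of the unitaries all of whose children lie in $\cC_{k-1}$.
\end{definition}

We write $U_{a,b}=(U_a)_b=U_a\sigma_bU_a$, and so on. The children of $U$ are Hermitian, form an orthonormal basis and multiply like the Paulis. The children along a basis of $V$ determine $U$ up to phase. Each level is closed under multiplication by Paulis on either side, and for $k\ge2$ by Cliffords.

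Gates are always counted up to phase. Thus $|\cC_2|=2^{n^2+2n}\prod_{i=1}^n(4^i-1)$, and $\log|\cC_j|=O(n^j)$ by induction. Logarithms are to base 2. The level $k$ is a constant, on which all implied constants may depend. Distinct gates are well separated:

\begin{lemma}[cf.~\cite{Low}, Lemma 12]
\label{lem:Sep}
If $X,Y\in\cC_j$ are not proportional then $|\ip XY|\le1-4^{1-j}$.
\end{lemma}

A proof of this form is in Appendix \ref{sec:Misc}.

Next we recall the diagonal gates. For $f:\F_2^N\to\mathbb R/\mathbb Z$, let $e(f)=\sum_xe^{2\pi if(x)}\ket x\bra x$ and $\partial_sf(x)=f(x+s)-f(x)$. We write $\deg f\le j$ if all $(j+1)$-fold differences of $f$ vanish. By \cite{TZ}, this holds exactly when
\begin{equation}
\label{eq:Poly}
f(x)=f(0)+\sum_{1\le|J|\le j}\alpha_J\prod_{i\in J}x_i\qquad\text{with }2^{j+1-|J|}\alpha_J=0\text{ in }\mathbb R/\mathbb Z,
\end{equation}
and the coefficients are unique. By \cite{CGK}, for $j\ge1$ it is also equivalent to $e(f)\in\cC_j$. Up to constants there are $2^{d_j(N)}$ such functions, where
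\[
d_j(N)=\sum_{i=1}^j(j+1-i)\binom Ni.
\]
Equation \eqref{eq:Poly} also shows that $\deg f\le j$ implies $\deg2f\le j-1$, for $j\ge1$.

\begin{definition}[Defect]
Let $T(U)$ be the subspace of those $t\in V$ for which $\pm\sigma_t$ is a child of $U$. The \emph{defect} of $U$ is $n$ minus the largest dimension of an isotropic subspace of $T(U)$. A gate is \emph{semi-Clifford} if its defect is zero.
\end{definition}

The defect is unchanged by Cliffords on either side. A gate is semi-Clifford exactly when it equals $C_1e(f)C_2$ for some Cliffords $C_1,C_2$ and some $f$ \cite{ZCC}.

\section{Learning Without the Conjugate}
\label{sec:Forward}

Both the learning algorithm and the count rely on the fact that few gates can be correlated with any one matrix. The exponent below is smaller than $\log|\cC_j|$ by a factor of order $n$.

\begin{lemma}
\label{lem:List}
Let $M$ have operator norm at most 1 and let $0<\eps\le1$. At most $2^{O(n^{j-1}\log(2/\eps))}$ gates $X\in\cC_j$ satisfy $|\ip MX|\ge\eps$.
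\end{lemma}
\begin{proof}
Let $\ell_j(\eps)$ be the logarithm of the largest possible number. Bessel's inequality gives $\ell_1(\eps)\le2\log(1/\eps)$. Now let $j\ge2$ and let $X$ be on the list. Since $\E_a\sigma_aA\sigma_a=\ip IA\,I$,
\[
\E_a\ip{M\sigma_aM^\dagger}{X_a}=|\ip MX|^2\ge\eps^2.
\]
Each term is real and at most 1. Call $a$ good for $X$ if its term is at least $\eps^2/2$. At least a fraction $\eps^2/2$ of $V$ is good.

Put $c=\min(2n,\lceil\log(4/\eps^2)\rceil)$ and draw $2n-c$ uniformly random vectors. Given the earlier ones, each is good and outside their span with probability at least $\eps^2/4$. Hence some linearly independent sequence of $2n-c$ vectors is entirely good for a fraction at least $(\eps^2/4)^{2n}$ of the list. Extend it to a basis. Counting the possible children along this basis, with one bit for each sign, gives
\[
\ell_j(\eps)\le2n\left(\log(4/\eps^2)+1+\ell_{j-1}(\eps^2/2)\right)+O(cn^{j-1}).
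\]
The result follows by induction.
\end{proof}

\begin{theorem}
\label{thm:Forward}
Let $k\ge2$. Any $U\in\cC_k$ can be identified up to phase, with failure probability at most $2^{-n^{k-1}}$, using $O(n^{k-1})$ non-adaptive queries to $U$ and none to $U^\dagger$. Any algorithm with constant success probability needs $\Omega(n^{k-1})$ queries, even with access to $U^\dagger$.
\end{theorem}
\begin{proof}
Applying $U$ to half of a maximally entangled state gives a state $\ket U$, and the overlap of $\ket U$ with $\ket X$ is $\ip UX$. Prepare $q$ copies and perform the pretty good measurement for the states $\ket X^{\ot q}$, $X\in\cC_k$. If $G$ is their Gram matrix, the success probability is $(\sqrt G)_{UU}^2$. As $G_{UU}=1$, H\"older's inequality shows that this is at least $1/(G^2)_{UU}$ (see \cite{MontanaroPGM}). So the failure probability is at most $\sum_{X\ne U}|\ip UX|^{2q}$.

Put $\theta=1-4^{1-k}$ and group the terms according to the interval $(\theta^{i+1},\theta^i]$ containing $|\ip UX|$. By Lemmas \ref{lem:Sep} and \ref{lem:List}, the sum is at most $\sum_{i\ge1}2^{O(in^{k-1})}\theta^{2qi}$. This is below $2^{-n^{k-1}}$ when $q$ is a large enough multiple of $n^{k-1}$.

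For the lower bound, each query is an affine function of the entries of $U$ and $U^\dagger$. After $q$ queries, with measurements deferred, the state therefore lies in a space of dimension at most $(2\cdot4^n+1)^q$ that does not depend on $U$. The average success probability is at most this dimension divided by $|\cC_k|\ge2^{\binom nk}$.
\end{proof}

\section{Counting Gottesman-Chuang Operations}
\label{sec:Counting}

Our main result is the following.

\begin{theorem}
\label{thm:Main}
Fix $k\ge3$. The fraction of gates in $\cC_k$ that are not semi-Clifford is at most $2^{-\binom n{k-1}+O(n^{k-2})}$. For $k\ge4$ and $n\ge5$ it is at least $2^{-\binom n{k-1}-O(n^{k-2})}$. Moreover, to within relative error $2^{-\binom n{k-1}+O(n^{k-2})}$, the size of $\cC_k$ is
\[
Z_k(n):=2^{d_k(n)-d_2(n)}\,|\cC_2|\prod_{i=1}^n(2^i+1).
\]
\end{theorem}

We use the following language for counting. To \emph{fix} a quantity that depends on a gate is to split the current set of gates according to its value, and to continue with any one part. The \emph{cost} is the logarithm of the number of parts. If a sequence of such steps always leaves a single gate, then the sum of the bounds on their costs bounds the logarithm of the size of the original set. For example, fixing one child of a gate in $\cC_j$ costs $O(n^{j-1})$, and fixing $O(n)$ vectors of $V$ costs $O(n^2)$. All $o(\cdot)$ terms are uniform in the subspaces, algebras and lists of vectors involved.

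There are four steps. We first count the gates that have a prescribed action on an algebra. We then show that the action of the children of $U$ on some Lagrangian can be fixed at negligible cost. From these two facts we deduce that gates of large defect are rare. A finer argument deals with small defect.

\subsection{Operations with a Known Action on an Algebra}

If we know how $X$ acts on an algebra, then we almost know how it acts on every Pauli that overlaps the algebra.

\begin{lemma}
\label{lem:Overlap}
Let $j\ge2$ and consider gates $X\in\cC_j$ for which $\Ad_X$ is fixed on an algebra $\cA$. Let $\eps>0$ and $c$ be constants. Suppose that $K\subseteq V$ is spanned by some vectors $v$ with $\|E_\cA\sigma_v\|^2\ge\eps$ together with at most $c$ others. Then fixing $X_v$ for all $v\in K$ costs $O(n^{j-1})$.
\end{lemma}
\begin{proof}
Choose a basis of $K$ from the spanning vectors. The matrix $M=\Ad_X(E_\cA\sigma_v)$ is fixed, has operator norm at most 1 and satisfies $\ip M{X_v}=\|E_\cA\sigma_v\|^2$. By \lemref{List}, each basis vector of the first kind costs $O(n^{j-2})$. Each of the others costs $O(n^{j-1})$.
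\end{proof}

An algebra need not overlap any non-trivial Pauli significantly. However, after adjoining a few Paulis it overlaps nearly as many as the dimension of its commutant would suggest.

\begin{lemma}
\label{lem:Exchange}
Let $\kappa\ge1$ and $\eps=2^{-2\kappa-3}$. For every algebra $\cA_0$ there is a set $R\subseteq V$ with $|R|\le2n/\kappa$ and the following property. Let $\cA$ be generated by $\cA_0$ and $\{\sigma_v:v\in R\}$, and let $\Gamma=\{t:\|E_\cA\sigma_t\|^2\ge\eps\}$. Then every compact group $H$ of unitaries in $\cA$ satisfies
\begin{equation}
\label{eq:Exchange}
\E_{h\in H}\sum_{t\in\Gamma}|\ip{\sigma_t}h|^2\ge\eps.
\end{equation}
Moreover, $|\Gamma|\ge\eps4^n/\dim\cA_0'$.
\end{lemma}

This is proved in Appendix \ref{sec:Exchange}. It lets us use, at every depth of Low's recursion, the fact that each child commutes or anticommutes with the earlier ones. This is the source of the factor $1/k!$. Write $F_j(y)=\max(y,0)^j/j!$.

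\begin{lemma}
\label{lem:Count}
Consider gates $X\in\cC_j$ for which $\Ad_X$ is fixed on an algebra $\cA_0$ with $\dim\cA_0'\le2^m$, where $0\le m\le2n$.
\begin{enumerate}
\item[a)] Fixing $X$ up to phase costs at most $F_j(m)+o(n^j)$.
\item[b)] If $j\ge2$ then, for given $v_1,\dots,v_r\in V$, fixing $X_{v_1},\dots,X_{v_r}$ costs at most $F_j(m)-F_j(m-r)+o(n^j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $X_0$ is one of the gates, they all lie in the linear space $X_0\cA_0'$. Distinct Paulis are orthogonal, so a) holds for $j=1$. For $j\ge2$, a) follows by applying b) to a basis of $V$. It remains to prove b), assuming a) at level $j-1$.

Take a constant $\kappa$ and apply \lemref{Exchange}. Fix $X_v$ for $v\in R$. This costs $O(n^j/\kappa)$, with an implied constant independent of $\kappa$, and it fixes $\Ad_X$ on $\cA$. The span of $\Gamma$ has codimension at most $m+\log(1/\eps)$. So by \lemref{Overlap}, at cost $O_\kappa(n^{j-1})$ we can fix the children along a subspace $K$ of codimension $c\le m$.

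Now take the given vectors $v$ in turn. If $v\in K$ then $X_v$ is already fixed. Otherwise, note that $\Ad_{X_v}(X_a)=(-1)^{[v,a]}X_a$. Thus $\Ad_{X_v}$ is fixed on the algebra spanned by $\{X_a:a\in K\}$, whose commutant has dimension $2^c$. By induction, fixing $X_v$ costs at most $F_{j-1}(c)+o(n^{j-1})$. We then add $v$ to $K$, which lowers $c$ by one. There are at most $\min(r,2n)$ such steps, so together they cost at most
\[
\sum_{i=0}^{r-1}F_{j-1}(m-i)+o(n^j)=F_j(m)-F_j(m-r)+o(n^j).
\]
Since $\kappa$ can be arbitrarily large, b) follows.
\end{proof}

\subsection{Finding a Lagrangian}

With $m=2n$, \lemref{Count} gives $\log|\cC_k|\le(2n)^k/k!+o(n^k)$. This is correct for the Clifford group. For $k\ge3$ we need to replace $2n$ by $n$.

For $X\in\cC_j$, the matrix $X_{h_1,\dots,h_{j-1}}$ is a Pauli up to sign. Let $\lambda_X(h_1,\dots,h_{j-1})\in V$ be its label. These labels are what Low's algorithm measures at the bottom of its recursion. We will find a subspace $S$ that accounts for most of them, and then treat $S$ and $S^\perp$ separately. Put $w=\lceil\sqrt n\rceil$ and $\rho=kwn^{1/4}$.

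\begin{definition}
Let $S\subseteq V$ be a subspace. A gate $X\in\cC_j$ is \emph{$S$-thin} if, for all sets $B_1,\dots,B_{j-1}\subseteq V$ of size at most $w$, the labels $\lambda_X(B_1\times\dots\times B_{j-1})$ span at most $\rho$ dimensions in $V/S$.
\end{definition}

Taking $B_1$ to be a single vector shows that the children of an $S$-thin gate are $S$-thin gates of $\cC_{j-1}$.

\begin{lemma}
\label{lem:Thin}
Let $3\le j\le k$, and let $S$ be a given subspace.
\begin{enumerate}
\item[a)] Let $C$ be a constant and $\Sigma$ a given list of at most $Cn$ vectors. Among $S$-thin gates $X\in\cC_j$, fixing $X_{a,b}$ for all $a\in\Sigma$ and $b\in S^\perp$ costs $o(n^j)$.
\item[b)] Among Hermitian $S$-thin gates $X\in\cC_j$, fixing $X_b$ for all $b\in S^\perp$ costs $o(n^j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part b) at level $j$, applied to each child $X_a$ with $a\in\Sigma$, gives a) at level $j+1$. So it is enough to prove a) for $j=3$ and to show that a) implies b).

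Let $j=3$. Cut $\Sigma$ and a basis of $V$ into $O(\sqrt n)$ blocks of size at most $w$. For each pair of blocks, the labels $\lambda_X(a,v)$ modulo $S$ are described by at most $\rho$ spanning vectors and $w^2\rho$ coefficients. This is $O(n^{7/4})$ bits, so fixing all these labels modulo $S$ costs $O(n^{11/4})$. Each $X_a$ is a Clifford with square $I$, so $v\mapsto\lambda_X(a,v)$ is a symplectic involution and
\[
[\lambda_X(a,b),v]=[b,\lambda_X(a,v)].
\]
For $b\in S^\perp$ the right-hand side is now fixed for every basis vector $v$. Hence $X_{a,b}$ is fixed up to sign. Fixing the signs on a basis of $S^\perp$ costs $O(n^2)$ in total. This proves a) for $j=3$.

Now assume a) at level $j$, and let $X$ be Hermitian, so that $X^2=I$. Take a constant $\kappa$. Apply \lemref{Exchange} to the algebra $X\cP_{S^\perp}X$ and conjugate the conclusion by $X$. We obtain a set $R$, the algebra $\cA$ generated by $\cP_{S^\perp}$ and $\{X_v:v\in R\}$, and the set $\Gamma=\{t:\|E_\cA X_t\|^2\ge\eps\}$. For the group generated by the $\sigma_b$ with $b\in S^\perp$, \eqref{eq:Exchange} reads
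\begin{equation}
\label{eq:Mass}
\E_{b\in S^\perp}\sum_{t\in\Gamma}|\ip{X_t}{\sigma_b}|^2\ge\eps.
\end{equation}

Put $\delta=2^{-j}\eps$. By Hoeffding's inequality and a union bound, there is a list $\Sigma$ of $O(n/\delta^2)$ vectors with $|\E_{a\in\Sigma}(-1)^{[a,s]}|\le\delta$ for every $s\ne0$. We fix the following data:
\begin{itemize}
\item the set $R$, and a basis $\Gamma_0\subseteq\Gamma$ of the span of $\Gamma$, at cost $O(n^2)$;
\item the children $X_v$ for $v\in R$, at cost $O(n^j/\kappa)$;
\item the matrices $X_{a,b}$ for $a\in\Sigma$ and $b\in S^\perp$, at cost $o(n^j)$ by a).
\end{itemize}
The algebra $\cA$ is now fixed. For $a\in\Sigma$, the map $\Ad_{X_a}$ is fixed on the generators of $\cA$, and so on all of $\cA$.

We claim that $X_t$ is fixed up to sign for each $t\in\Gamma_0$. The map
\[
\Phi_X=\E_{a\in\Sigma}(-1)^{[a,t]}\Ad_{X_a}
\]
is diagonal in the basis $\{X_s\}$. Its eigenvalue is 1 at $s=t$ and has modulus at most $\delta$ elsewhere. Let $Y$ be another gate in the same part and put $A=E_\cA X_t$. Then $\Phi_X(A)=\Phi_Y(A)$ and $\|A\|\le1$, so
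\[
\big\|\ip{X_t}A\,X_t-\ip{Y_t}A\,Y_t\big\|\le2\delta.
\]
As $\ip{X_t}A\ge\eps$, the matrix $X_t$ is within $2\delta/\eps=2^{1-j}$ of a multiple of $Y_t$. By \lemref{Sep}, this distance would be at least $2^{2-j}$ if they were not proportional. This proves the claim.

Fix these signs, at cost at most $2n$. The algebra $\cE$ generated by $\{X_t:t\in\Gamma_0\}$ is then fixed. So is the restriction of $\Ad_X$ to it, because $X^2=I$ gives $\Ad_X(X_t)=\sigma_t$. By \eqref{eq:Mass}, at least a fraction $\eps/2$ of the vectors $b\in S^\perp$ have $\|E_\cE\sigma_b\|^2\ge\eps/2$. They span a subspace of codimension at most $\log(2/\eps)$ in $S^\perp$. \lemref{Overlap} therefore fixes the children along $S^\perp$ at cost $O_\kappa(n^{j-1})$. The total cost is $O(n^j/\kappa)+o(n^j)$ for every constant $\kappa$, which proves b).
\end{proof}

\begin{lemma}
\label{lem:Lagrangian}
Let $k\ge3$. One can assign a Lagrangian $L(U)$ to every $U\in\cC_k$ so that the following holds. For any given list $\Sigma$ of $3n$ vectors, fixing $L(U)$ and the matrices $U_{b,v}$ for all $b\in\Sigma$ and $v\in L(U)$ costs $o(n^k)$.
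\end{lemma}
\begin{proof}
For a set $R\subseteq V$, let $S(R)$ be the span of $\lambda_U(R^{k-1})$. Choose $R$ to maximise $\dim S(R)-n^{1/4}|R|$, and put $S=S(R)$. Comparison with the empty set gives $|R|\le2n^{3/4}$. Comparison with $R\cup B_1\cup\dots\cup B_{k-1}$ shows that $U$ is $S$-thin. The subspace $S+S^\perp$ is the orthogonal complement of the isotropic subspace $S\cap S^\perp$, so it contains a Lagrangian. Let $L(U)$ be one.

Fix $R$, $S$ and $L(U)$. Fix also $U_v$ and $U_{b,v}$ for $v\in R$ and $b\in\Sigma$. The cost so far is $O(n^{k-1/4})$. For $b\in\Sigma$, the map $\Ad_{U_b}$ is now fixed on the algebra generated by the $U_v$ and $\sigma_v$ with $v\in R$. This algebra contains $\cP_S$, because $U_{h_1,\dots,h_{k-1}}$ is a product of copies of $U_{h_1},\sigma_{h_2},\dots,\sigma_{h_{k-1}}$. By \lemref{Thin}a) we can also fix these maps on $\cP_{S^\perp}$ at cost $o(n^k)$. They are then fixed on $\cP_{S+S^\perp}$, which contains $\cP_{L(U)}$.
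\end{proof}

\subsection{Operations of Large Defect}

If $Y$ is traceless and $a$ is uniform, the projection of $Y$ onto the commutant of $U_a$ has expected squared norm $\|Y\|^2/2$. So requiring commutation with a random child at least halves the expected dimension of a space of traceless matrices. Away from the Paulis in $T(U)$, one can do strictly better.

\begin{lemma}
\label{lem:Gap}
Let $U\in\cC_k$ and $\eta=4^{-k}$. Let $\cL$ be a linear space of matrices orthogonal to $\cP_{T(U)}$. For independent uniform $a,v\in V$,
\begin{enumerate}
\item[a)] $\E\dim\big(\cL\cap\{U_a,\sigma_v\}'\big)\le\frac14(1-\eta)\dim\cL$;
\item[b)] $\E\dim\big(\cL\cap\{(U_a\sigma_v)^2\}'\big)\le(1-\eta)\dim\cL$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{sec:Misc}. Part a) shortens the description of any gate whose defect is large.

\begin{lemma}
\label{lem:Large}
Let $k\ge3$. For every $0<\beta<1$ there is $\delta>0$ such that, for large $n$, at most $2^{(1/k!-\delta)n^k}$ gates in $\cC_k$ have defect at least $\beta n$.
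\end{lemma}
\begin{proof}
Let $U$ be such a gate. Put $L=L(U)$, $T=T(U)$ and $r=\lfloor\beta n/4\rfloor$, so that $\dim(L\cap T)\le n-4r$. Draw $b_1,\dots,b_{3n}$ and $v_1,\dots,v_r$ independently and uniformly from $V$. Define
\[
\cB_i=\cP_L\cap\{U_{b_1},\dots,U_{b_i}\}',\qquad \cB_i^*=\cB_i\cap\{\sigma_{v_1},\dots,\sigma_{v_r}\}'.
\]
By halving, $\E\dim\cB_i\le1+2^{n-i}$.

Write $\cP_L=\cP_{L\cap T}\oplus\cL$, where $\cL$ is orthogonal to $\cP_T$. Every $\Ad_{U_a}$ and $\Ad_{\sigma_v}$ preserves $\cP_T$ and its orthogonal complement. So both components of an element of $\cB_r^*$ lie in $\cB_r^*$. Applying \lemref{Gap}a) to the pairs $(b_i,v_i)$ in turn gives
\[
\E\dim\cB_r^*\le2^{n-4r}+2^{n-2r}(1-\eta)^r\le2^{1+n-2r-\eta r}.
\]
Halving again, $\E\dim\cB_i^*\le1+2^{1+n-i-r-\eta r}$ for $i\ge r$. By Markov's inequality, for large $n$ we can choose the vectors so that the $b_i$ span $V$ and each of these $O(n)$ dimensions is at most $n^2$ times the bound on its mean.

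Make such a choice for each $U$ and fix it, at cost $O(n^2)$. Apply \lemref{Lagrangian} with $\Sigma=(b_1,\dots,b_{3n})$. Then fix $U_{b_1},U_{b_2},\dots$ in order, which determines $U$. When we reach $X=U_{b_{i+1}}$, the map $\Ad_X$ is fixed on the algebra generated by $\cP_L$ and $U_{b_1},\dots,U_{b_i}$. Since $L$ is Lagrangian, the commutant of this algebra is $\cB_i$. By \lemref{Count}a), fixing $X$ costs at most $F_{k-1}(n-i)+o(n^{k-1})$. These bounds sum to $n^k/k!+o(n^k)$.

For $r\le i\le n/2$ we can do better. First fix $X_{v_1},\dots,X_{v_r}$ using \lemref{Count}b). This reduces the commutant to $\cB_i^*$. Then fix $X$ using \lemref{Count}a). The two steps cost at most
\[
F_{k-1}(n-i)-F_{k-1}(n-i-r)+F_{k-1}(n-i-r-\eta r)+o(n^{k-1}).
\]
Since $n-i-r-\eta r\ge n/8$, this saves $\Omega(\beta n^{k-1})$. There are $\Omega(n)$ such values of $i$, so the total saving is $\Omega(\beta n^k)$.
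\end{proof}

\subsection{Operations of Small Defect}

Up to Cliffords, a gate of defect $m$ is block diagonal, with $N=n-m$ control qubits and $m$ target qubits. Let $\cM$ be the group of unitaries
\[
Y=\sum_{x\in\F_2^N}\ket{x+s}\bra x\ot Y(x).
\]
We call $s$ the \emph{shift} of $Y$ and the $Y(x)$ its \emph{blocks}. The group $\cM$ contains the Paulis, and $Y_a$ has the same shift as $\sigma_a$. In this subsection $e(f)$ acts on the controls, so conjugating $e(f)$ by $Y$ translates $f$ by $s$. We say that $Y$ and $e(f)Y$ belong to the same \emph{class}, for any $f$. Let $B$ be the set of labels of $\sigma^x_1,\dots,\sigma^x_N$.

\begin{lemma}
\label{lem:Blocks}
Let $m\ge1$ and $j\ge1$.
\begin{enumerate}
\item[a)] If $Y\in\cM\cap\cC_j$, then $e(f)Y\in\cC_j$ if and only if $\deg f\le j$.
\item[b)] The class of a block diagonal $Y$ is determined by $Y(0)$ up to phase and the classes of $Y_b$ for $b\in B$.
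\item[c)] The gates in $\cM\cap\cC_j$ with a given shift fall into $2^{O(mn^{j-1})}$ classes. Their blocks lie in level $j$ of the hierarchy on $m$ qubits.
\end{enumerate}
\end{lemma}

This is proved in Appendix \ref{sec:Misc}. The bound in c) is too weak for us, since giving up $m$ control qubits only saves about $m\binom n{k-1}$ bits of phases. When the defect is exactly $m$, its exponent can be improved by a factor of order $n/m$.

\begin{lemma}
\label{lem:Small}
Let $k\ge3$ and $1\le m\le n/2$. The number of gates in $\cC_k$ of defect $m$ is at most
\[
Z_k(n)\,2^{d_k(n-m)-d_k(n)+O(m^2n^{k-2})}.
\]
\end{lemma}
\begin{proof}
A gate $U$ of defect $m$ maps the Paulis of some $N$-dimensional isotropic subspace to Paulis. Every such subspace lies in a Lagrangian, so there are at most $2^{mn}\prod_i(2^i+1)$ choices for it. The action of $U$ on it agrees with that of a Clifford. The number of such actions is at most the number of Clifford actions on a Lagrangian, which is $|\cC_2|2^{-d_2(n)}$. After fixing these choices and multiplying by fixed Cliffords, $U$ is block diagonal. So it is enough to show that block diagonal gates of defect $m$ can be fixed at cost $d_k(N)+O(m^2n^{k-2})$.

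\emph{Choosing commutators.} For $x\in\F_2^N$, let $\cL_x=\{\ket x\bra x\ot y:\tr y=0\}$. Its elements are combinations of Paulis that are diagonal on the controls and non-trivial on the targets. None of these has its label in $T(U)$, since otherwise the defect would be less than $m$. Hence $\cL_x$ is orthogonal to $\cP_{T(U)}$.

For pairs $(a_i,v_i)\in V^2$, $1\le i\le r$, put $\gamma_i=(U_{a_i}\sigma_{v_i})^2$. These matrices are block diagonal. Call $x$ bad if some non-scalar matrix commutes with every $\gamma_i(x)$. For random pairs, \lemref{Gap}b) shows that a given $x$ is bad with probability at most $4^m(1-\eta)^r$. So for a suitable $r=O(m)$, we can choose the pairs for each $U$ so that at most a fraction $4^{-k}$ of all $x$ are bad.

Fix these pairs and the block $U(0)$ up to phase. Fix also the classes of $U_{a_i}$ and $U_{b,v_i}$ for all $i$ and all $b\in B$. By \lemref{Blocks}c), the cost is
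\[
O(rn)+O(m^k)+O(r\cdot mn^{k-2})+O(rn\cdot mn^{k-3})=O(m^2n^{k-2}).
\]

\emph{Fixing the action on the commutators.} Choose a reference gate $U$ in the current part. From now on the $\gamma_i$ and the bad $x$ are those of $U$. Let $X$ be any gate in the part, let $b\in B$ have shift $s$, and put $\Delta=U_bX_b$. This is block diagonal.

Let $(a,v)=(a_i,v_i)$. By \lemref{Blocks}a), $X_{b,v}=e(\psi)U_{b,v}$ and $U_a=e(\phi)X_a$, where $\deg\psi\le k-2$ and $\deg\phi\le k-1$. The pairs $X_a,X_b$ and $U_a,U_b$ commute up to the same sign. Therefore
\[
\Ad_\Delta(\sigma_v)=e(\psi(\cdot+s))\,\sigma_v,\qquad \Ad_\Delta(U_a)=e(-\partial_s\phi)\,U_a.
\]
It follows that $\Ad_\Delta(U_a\sigma_v)=e(\chi)U_a\sigma_v$ with $\deg\chi\le k-2$. Let $s'$ be the shift of $U_a\sigma_v$. Squaring gives
\[
\Ad_\Delta(\gamma_i)=e(\omega_{b,i})\gamma_i,\qquad\omega_{b,i}=2\chi+\partial_{s'}\chi.
\]
Thus $\deg\omega_{b,i}\le k-3$. Taking determinants in the block $x=0$ shows that $2^m\omega_{b,i}(0)=0$. So fixing all the functions $\omega_{b,i}$ costs at most $rN(d_{k-3}(N)+m)=O(m^2n^{k-2})$.

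\emph{Recovering the gate.} Let $X$ and $Y$ be two gates in the resulting part. For $b\in B$, the block diagonal matrix $X_bY_b=(U_bX_b)^\dagger(U_bY_b)$ commutes with every $\gamma_i$. So its blocks are scalar except at bad $x$. For any Pauli $\sigma_u$ on the targets, this gives
\[
\ip{X_{b,u}}{Y_{b,u}}=\ip{\sigma_u}{\Ad_{X_bY_b}(\sigma_u)}\ge1-2\cdot4^{-k}.
\]
By \lemref{Sep}, $X_{b,u}=Y_{b,u}$. Hence $X_bY_b$ commutes with every target Pauli, and all its blocks are scalar. This means that $X_b$ and $Y_b$ are in the same class. By \lemref{Blocks}b), so are $X$ and $Y$. By \lemref{Blocks}a), fixing the gate within this class costs at most $d_k(N)$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of \thmref{Main}]
We first count the semi-Clifford gates. Consider pairs $(U,L)$ where $U\in\cC_k$ and $L$ is a Lagrangian along which all children of $U$ are Paulis. If $L$ labels the diagonal Paulis, these $U$ are the products $Ce(f)$ with $C\in\cC_2$ and $\deg f\le k$. Each has $2^{d_2(n)}$ such factorisations up to phase. All Lagrangians are Clifford equivalent, so there are exactly $Z_k(n)$ pairs.

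If $Ce(f)$ also pairs with another Lagrangian, then $\deg\partial_sf\le1$ for some $s\ne0$. For a given $s$, change variables linearly so that $s$ is the last unit vector. The condition then forces $\alpha_J=0$ in \eqref{eq:Poly} whenever $n\in J$ and $|J|=k$. A union bound over $s$ shows that the number of semi-Clifford gates lies between
\[
\Big(1-2^{n-\binom{n-1}{k-1}}\Big)Z_k(n)\quad\text{and}\quad Z_k(n).
\]

Next we count the other gates. We have
\[
d_k(n)-d_k(n-m)\ge m\binom{n-m}{k-1}\ge m\binom n{k-1}-O(m^2n^{k-2}).
\]
So by \lemref{Small} there is a constant $C$ such that, for $1\le m\le n/2$, the number of gates of defect $m$ is at most
\[
Z_k(n)\,2^{-m\binom n{k-1}+Cm^2n^{k-2}}.
\]
Choose $0<\beta<1/2$ with $C\beta n^{k-1}\le\frac13\binom n{k-1}$ for large $n$. Then the defects $2\le m<\beta n$ contribute $O\big(Z_k(n)2^{-\frac43\binom n{k-1}}\big)$ in total. By \lemref{Large}, the defects $m\ge\beta n$ contribute $Z_k(n)2^{-\Omega(n^k)}$. The term $m=1$ dominates these, which proves the upper bound and the formula for $|\cC_k|$.

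For the lower bound, let $k\ge4$, $n\ge5$ and $m=1$. Put $p(x)=x_1x_2$ and $q(x)=x_3x_4$, and let $Y$ be block diagonal with blocks $(\sigma^x)^{p(x)}(\sigma^z)^{q(x)}$. A child of $Y$ with shift $s$ is a Pauli times a block diagonal gate with blocks
\[
(-1)^{c(x)}(\sigma^x)^{p(x+s)+p(x)}(\sigma^z)^{q(x+s)+q(x)},
\]
where $c$ is a Boolean polynomial of degree at most 3. The other two exponents are affine, so the child is a Clifford times a diagonal gate in $\cC_3$. Hence $Y\in\cC_4$.

By \lemref{Blocks}a), the $2^{d_k(n-1)}$ gates $U=e(f)Y$ with $\deg f\le k$ all lie in $\cC_k$. The subspace $K$ of diagonal Paulis on the controls lies in $T(U)$. Conjugation by $U^\dagger$ multiplies each Pauli in $K^\perp\setminus K$ by $(-1)^p$, $(-1)^q$ or $(-1)^{p+q}$, so none of these lies in $T(U)$. Thus $K$ is a maximal isotropic subspace of $T(U)$. All maximal isotropic subspaces of $T(U)$ have the same dimension, so $U$ has defect 1. Finally, $2^{d_k(n-1)}/Z_k(n)\ge2^{-\binom n{k-1}-O(n^{k-2})}$ for $k\ge4$.
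\end{proof}

\section{Learning Typical Operations}
\label{sec:Typical}

By \thmref{Main}, any algorithm for semi-Clifford gates handles almost the whole hierarchy. Such an algorithm can be assembled from two ideas of Montanaro: Bell sampling \cite{MontanaroBell} and learning a polynomial from its derivatives \cite{MontanaroPoly}.

\begin{theorem}
\label{thm:Typical}
Let $k\ge3$. There is a polynomial-time algorithm, making $O(n^{k-1})$ queries to $U$ and none to $U^\dagger$, with the following property. For all but a fraction $2^{-\Omega(n^{k-1})}$ of the gates $U\in\cC_k$, with probability at least $1-2^{-n}$ it outputs a circuit that equals $U$ up to phase. The circuit has $O(n^k)$ gates, each on at most $k$ qubits.
\end{theorem}
\begin{proof}
By \thmref{Main} we may assume that $U$ is semi-Clifford. The algorithm has three steps.
\begin{enumerate}
\item In the state $\ket U$, the Pauli $P=\sigma_b\ot\sigma_a$ has expectation $\mu=\pm\ip{\sigma_b}{U_a}$. By \lemref{Sep}, either $U_a=\pm\sigma_b$ or $|\mu|\le1-4^{2-k}$. A Bell measurement on two copies of $\ket U$ measures all the operators $P\ot P$ at once. The product of the outcomes of two such measurements is a known character of $(b,a)$, and it equals $+1$ with probability $(1+\mu^4)/2$. After $O(n)$ repetitions, the common kernel of these characters is $\{(b,a):U_a=\pm\sigma_b\}$, except with probability $2^{-n}$.

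\item By linear algebra, find Clifford circuits $C_1,C_2$ of size $O(n^2)$ such that $C_1UC_2$ conjugates each $\sigma^z_i$ to $\pm\sigma^z_i$. One query on $\ket{0\cdots0}$ reveals the signs, which we absorb into $C_1$. Now $C_1UC_2=e(f)$ with $\deg f\le k$. We can also apply its inverse, which is $e(f)^{2^k-1}$ up to phase.

\item For $j=k,k-1,\dots,1$, reduce the degree of $f$ from $j$ to $j-1$ as follows. For each sequence of $j-1$ coordinate directions, $e(\partial_{i_1}\cdots\partial_{i_{j-1}}f)$ is a Pauli that can be applied with $O(1)$ queries. One application identifies it (\cite{Low}, Theorem 3). This gives all the constants $\partial_{i_1}\cdots\partial_{i_j}f$. Since $\partial_i^2=-2\partial_i$, such a constant equals $(-2)^{j-|J|}\alpha_J$, where $J=\{i_1,\dots,i_j\}$. For each $J$ where it is non-zero, subtract $2^{|J|-j-1}\prod_{i\in J}x_i$ from $f$ using a known gate. By \eqref{eq:Poly}, the new function has degree at most $j-1$.
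\end{enumerate}
At the end $f$ is constant, so the known gates together with $C_1$ and $C_2$ give a circuit for $U$.
\end{proof}

\section{Conclusions and Further Work}
\label{sec:Conclusions}

Although the conjectures of \cite{ZCC} are false, at each fixed level almost every gate is semi-Clifford. This determines the size of the level asymptotically, and it shows that a typical gate has a small circuit which can be found efficiently. We have also seen that access to the conjugate does not affect the order of the query complexity of learning at any level.

Our upper bound on the exceptional fraction is sharp for $k\ge4$, but we have not determined the right exponent for $k=3$. The theorem is also purely asymptotic. The $o(n^j)$ terms in \lemref{Thin} decay very slowly, and it would be useful to know how large $n$ must be in terms of $k$. We have treated only qubits, and \lemref{Thin} uses the fact that children are their own inverses.

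Our methods bound the number of exceptional gates without describing them. In particular, they do not show whether every gate in a fixed level has a circuit of polynomial size, or whether the queries in \thmref{Forward} can always be processed in polynomial time.

\appendix

\section{Proof of \lemref{Exchange}}
\label{sec:Exchange}

\begin{proof}[Proof of \lemref{Exchange}]
Start with $R$ empty and $\cB=\cA_0'$. While some $v$ has $\dim(\cB\cap\{\sigma_v\}')<2^{-\kappa}\dim\cB$, add $v$ to $R$ and replace $\cB$ by this intersection. This stops after at most $2n/\kappa$ steps. At the end $\cB=\cA'$. Put $D=\dim\cB$, let $E_v$ be the orthogonal projection onto $\sigma_v\cB\sigma_v$, and write $\Tr$ for the trace of a linear map on matrices. For every $v$,
\begin{equation}
\label{eq:Slow}
\Tr(E_\cB E_v)\ge\dim(\cB\cap\{\sigma_v\}')\ge2^{-\kappa}D.
\end{equation}

In a suitable basis, $\cB=\bigoplus_iM_{p_i}\ot I_{q_i}$ and $\cA=\bigoplus_iI_{p_i}\ot M_{q_i}$. Let $\pi_i$ be the projector onto the $i$th summand of the Hilbert space, and put $z_i=2^np_i/q_i$. Then $\sum_iz_i\|\pi_i\|^2=\sum_ip_i^2=D$. The space $\pi_i\cB$ has the orthonormal basis $\sqrt{2^n/q_i}\,f_{\alpha\beta}$, where $f_{\alpha\beta}=\ket\alpha\bra\beta\ot I_{q_i}$. For any unitary $u$ we have $\sum_{\alpha,\beta}f_{\beta\alpha}uf_{\alpha\beta}=p_i\pi_iE_\cA u$. So the orthogonal projection $Q_i$ onto $\pi_i\cB$ satisfies
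\begin{equation}
\label{eq:Block}
\Tr(Q_i\Ad_u)=z_i\|\pi_iE_\cA u\|^2.
\end{equation}

We discard the summands where $z_i$ is large. Write $E_\cB=Q+Q^+$, where $Q^+$ is the sum of the $Q_i$ with $z_i>2^{\kappa+1}D$. The sum $\pi$ of the corresponding $\pi_i$ has $\|\pi\|^2\le2^{-\kappa-1}$. The range of $Q^+$ is fixed by left multiplication by $\pi$, so for every $t$,
\[
\|Q^+\sigma_t\|^2\le\|\pi\sigma_t\|^2\le2^{-\kappa-1}.
\]
The map $\E_vE_v$ is positive, is diagonal in the Pauli basis and has trace $D$. Hence $\E_v\Tr(Q^+E_v)\le2^{-\kappa-1}D$. By \eqref{eq:Slow}, it follows that $\E_v\Tr(QE_v)\ge2^{-\kappa-1}D$.

Now let $H$ be a compact group of unitaries in $\cA$. The map $\E_h\Ad_{\sigma_vh\sigma_v}$ is the orthogonal projection onto the commutant of $\sigma_vH\sigma_v$, which contains $\sigma_v\cB\sigma_v$. So it dominates $E_v$. Using \eqref{eq:Block},
\[
2^{-\kappa-1}D\le\E_{v,h}\Tr(Q\Ad_{\sigma_vh\sigma_v})\le2^{\kappa+1}D\;\E_{v,h}\|E_\cA(\sigma_vh\sigma_v)\|^2.
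\]
Expand $h$ in the Pauli basis. The average over $v$ removes the cross terms, leaving
\[
\E_h\sum_t|\ip{\sigma_t}h|^2\,\|E_\cA\sigma_t\|^2\ge2^{-2\kappa-2}=2\eps.
\]
The terms with $t\notin\Gamma$ contribute at most $\eps$. This proves \eqref{eq:Exchange}.

Finally, let $H$ be the whole unitary group of $\cA$, so that $\E_h\Ad_h=E_\cB$. Since $\Tr\Ad_u=|\tr u|^2$,
\[
\E_h|\ip{\sigma_t}h|^2=4^{-n}\Tr(\Ad_{\sigma_t}E_\cB)\le4^{-n}D.
\]
Together with \eqref{eq:Exchange}, this gives $|\Gamma|\ge\eps4^n/D\ge\eps4^n/\dim\cA_0'$.
\end{proof}

\section{Miscellaneous Lemmas}
\label{sec:Misc}

We begin with the separation of distinct gates, which follows Low's argument.

\begin{proof}[Proof of \lemref{Sep}]
After adjusting a phase, $\|X-Y\|^2=2-2|\ip XY|$. So it is enough to show that $\|X-Y\|<2^{3/2-j}$ forces $X$ and $Y$ to be proportional. For $j=1$ this is the orthogonality of the Paulis. For $j\ge2$ we have $\|X_a-Y_a\|\le2\|X-Y\|$, so $X_a=\pm Y_a$ by induction. The sign is $+$ because the distance is less than 2. Thus $X$ and $Y$ have the same children.
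\end{proof}

Separation implies that a child which fails to commute with a Pauli fails by a definite amount. This is what drives the next proof.

\begin{proof}[Proof of \lemref{Gap}]
Let $Y\in\cL$ have norm 1. Then $\ip{U_t}Y=0$ whenever $U_t$ is a Pauli up to sign. In particular $Y$ is traceless. Put $A=\Ad_{U_a}$, $W=\Ad_{\sigma_v}$ and $\Pi=(1+W)/2$, and let $\xi=\|(1-\Pi)A\Pi Y\|^2$. We first show that $\E\xi\ge\eta$.

Expanding $\Pi Y$ in the basis $\{U_t\}$ and averaging over $a$ gives
\[
\E_a\xi=\sum_t|\ip{U_t}{\Pi Y}|^2\,\|(1-\Pi)U_t\|^2.
\]
If $U_t$ does not commute with $\sigma_v$, then \lemref{Sep} gives
\[
\|(1-\Pi)U_t\|^2=\tfrac12\big(1-\ip{U_t}{\sigma_vU_t\sigma_v}\big)\ge8\eta.
\]
The weights $|\ip{U_t}{\Pi Y}|^2$ sum to $\|\Pi Y\|^2$, which has mean $1/2$. If $U_t$ commutes with $\sigma_v$, its weight is $|\ip{U_t}Y|^2$. A child that is not a Pauli is traceless and so involves at least two non-trivial Paulis. It therefore commutes with $\sigma_v$ with probability at most $1/4$. So the commuting children carry mean weight at most $1/4$, and the others carry mean weight at least $1/4$. Hence $\E\xi\ge\eta$.

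If $F$ is an orthogonal projection, the dimension of the intersection of its range with $\cL$ is at most the sum of $\|FY\|^2$ over an orthonormal basis of $\cL$. So it is enough to bound $\E\|FY\|^2$ when $F$ projects onto each of the two commutants.

For a), put $\Pi'=(1+A)/2$. Then $F=F\Pi\Pi'\Pi$, so
\[
\|FY\|^2\le\|\Pi\Pi'\Pi Y\|^2=\|\Pi'\Pi Y\|^2-\xi/4.
\]
The mean of the right-hand side is at most $(1-\eta)/4$.

For b), $F$ projects onto the fixed space of $AWAW$. Since $(1-\Pi)(AW-WA)=2(1-\Pi)A\Pi$,
\[
2\|(1-F)Y\|\ge\|AWAWY-Y\|=\|(AW-WA)Y\|\ge2\sqrt\xi.
\]
Hence $\E\|FY\|^2\le1-\eta$.
\end{proof}

The last proof collects the facts about controlled gates.

\begin{proof}[Proof of \lemref{Blocks}]
For a), the case $j=1$ says that $e(f)$ is a Pauli exactly when $\deg f\le1$. In general $(e(f)Y)_a=e(-\partial_sf)Y_a$, where $s$ is the shift of $\sigma_a$. By induction, all these lie in $\cC_{j-1}$ exactly when every $\partial_sf$ has degree at most $j-1$.

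For b), if $b\in B$ has shift $s$ then $Y_b$ has blocks $Y(x+s)Y(x)^\dagger$. Knowing these and $Y(0)$ up to phases determines every $Y(x)$ up to a phase.

For c), multiplying on the right by a Pauli on the controls reduces to the case of shift zero. The child of $Y$ along a target Pauli $\sigma_u$ has blocks $Y(x)\sigma_uY(x)^\dagger$, so the claim about blocks follows by induction on $j$. Let $c_j$ be the logarithm of the number of classes. Then $c_1=2m$, and b) gives $c_j\le O(m^j)+Nc_{j-1}$. Therefore $c_j=O(mn^{j-1})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GC} D.~Gottesman and I.~L.~Chuang, Nature \textbf{402}, 390 (1999).

\bibitem{Low} R.~A.~Low, \emph{Learning and testing algorithms for the Clifford group}, Phys. Rev. A \textbf{80}, 052314 (2009), arXiv:0907.2833.

\bibitem{WZ} R.~T.~Wang and B.~Z.~Zhang, \emph{When is the Clifford hierarchy generalized semi-Clifford?} (2026), arXiv:2610.06402.

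\bibitem{CGK} S.~X.~Cui, D.~Gottesman, and A.~Krishna, Phys. Rev. A \textbf{95}, 012329 (2017).

\bibitem{ZLC} X.~Zhou, D.~W.~Leung, and I.~L.~Chuang, Phys. Rev. A \textbf{62}, 052316 (2000).

\bibitem{ZCC} B.~Zeng, X.~Chen, and I.~L.~Chuang, Phys. Rev. A \textbf{77}, 042313 (2008), arXiv:0712.2084.

\bibitem{BS} S.~Beigi and P.~W.~Shor, Quantum Inf. Comput. \textbf{10}, 41 (2010).

\bibitem{Aftab} J.~Aftab, \emph{A cohomological characterization of the Clifford hierarchy} (2026), arXiv:2610.06699.

\bibitem{MSD} M.~Marcus, S.~Subramanian, and M.~Dall'Agnol, \emph{The generalized semi-Clifford conjecture holds at level 4} (2026), arXiv:2609.38751.

\bibitem{dSL26} N.~de~Silva and O.~Lautsch, \emph{The generalised semi-Clifford conjecture is false} (2026), arXiv:2609.11903.

\bibitem{dSL25} N.~de~Silva and O.~Lautsch, \emph{The Clifford hierarchy for one qubit or qudit} (2025), arXiv:2501.07939.

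\bibitem{LC} C.-Y.~Lai and H.-C.~Cheng, \emph{Learning quantum circuits of some $T$ gates} (2021), arXiv:2106.12524.

\bibitem{ABDY} S.~Arunachalam, S.~Bravyi, A.~Dutt, and T.~J.~Yoder, \emph{Optimal algorithms for learning quantum phase states} (2022), arXiv:2208.07851.

\bibitem{GL} S.~Grewal and D.~Liang, \emph{Efficient learning of structured quantum circuits via Pauli dimensionality and sparsity} (2025), arXiv:2510.00168.

\bibitem{HW} A.~W.~Harrow and A.~Winter (2006), arXiv:quant-ph/0606131.

\bibitem{KLP} T.~Kaufman, S.~Lovett, and E.~Porat, IEEE Trans. Inform. Theory \textbf{58}, 2689 (2012).

\bibitem{BL} G.~M.~Bergman and H.~W.~Lenstra, Jr., J. Algebra \textbf{127}, 80 (1989).

\bibitem{Sims} C.~C.~Sims, Proc. London Math. Soc. (3) \textbf{15}, 151 (1965).

\bibitem{EKR} P.~Erd\H{o}s, D.~J.~Kleitman, and B.~L.~Rothschild, \emph{Asymptotic enumeration of $K_n$-free graphs}, in Colloquio Internazionale sulle Teorie Combinatorie (Accademia Nazionale dei Lincei, Rome, 1976).

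\bibitem{TZ} T.~Tao and T.~Ziegler, Ann. Comb. \textbf{16}, 121 (2012).

\bibitem{MontanaroPGM} A.~Montanaro, Commun. Math. Phys. \textbf{273}, 619 (2007).

\bibitem{MontanaroBell} A.~Montanaro, \emph{Learning stabilizer states by Bell sampling} (2017), arXiv:1707.04012.

\bibitem{MontanaroPoly} A.~Montanaro, Inf. Process. Lett. \textbf{112}, 438 (2012).

\end{thebibliography}

\end{document}
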